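# SAFE POLICY SELECTION WITH MANY HAZARDS: HOW MUCH WAITING IS UNAVOIDABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A per-episode risk limit forces a learner to dilute its tests with episodes of a safe baseline. Qiao et al. bounded the resulting cost, up to logarithmic factors, for $K$ candidates and one kind of catastrophe. We allow $d$ arbitrarily dependent kinds, called hazards. For a risk limit $\beta<1/2$, baseline slack $s$, error probability $\delta\le1/10$ and a sufficiently small margin $\eta$, the minimax expected number of episodes is

$$\Theta\left(\frac{\beta K\log(d/\delta)}{\eta^2}+\frac{\beta}{s\eta}\Big[K\log\frac1\delta+\sqrt{\log 2K}\,\log d\Big]\right)$$

whenever $K\le d/\delta$ or $s\le\eta/\log_2(2K)$. Every candidate pays for $\log d$ in evidence, but the whole library pays only $\sqrt{\log 2K}$ times in waiting. The upper bound mixes possibly unsafe candidates into a new fallback. A layered library shows that the square-root factor is necessary, although it disappears under a running-average limit. Procedures that prioritize one candidate at a time, including JACE, cannot attain the optimal rate even for one hazard.

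## 1 INTRODUCTION

A controller that can fail in many ways raises two questions: how much more evidence does its evaluation need, and how much longer does it take to collect that evidence safely? The answers turn out to be different.

Qiao et al. [1] study selection from a frozen library when every collection episode must respect a risk limit. Their procedure JACE mixes a priority candidate with a safe baseline. Its cost consists of an evidence term of order $\beta K/\eta^2$ and a waiting term of order $\beta K/(s\eta)$, and their lower bound matches both up to logarithms. Waiting is thus about $\eta/s$ times evidence, and it dominates when the baseline has little slack. We ask how far the waiting term can be reduced, and whether this proportionality survives several hazards.

Several hazards create a resource that one hazard does not. Take a 15% limit and four candidates, each with risk 17% on its own hazard and 13% on the others. All four are unsafe, yet their uniform mixture has risk 14% on every hazard. That mixture can replace a baseline whose risk is 14.99%. The remaining difficulty is to find such a mixture safely, or to exclude every candidate.

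**Contributions.** The following results hold in the parameter range (1).

**(1) A procedure that builds its own fallback.** Pooled Fallback Search has waiting cost $O\big(\frac{\beta}{s\eta}[K\log(1/\delta)+\sqrt{\log 2K}\log d]\big)$. For one hazard, this removes every logarithmic gap between the waiting terms in [1].

**(2) A matching lower bound.** No valid procedure improves this waiting term by more than a constant. The factor $\sqrt{\log 2K}$ is specific to per-episode safety, because a running-average limit permits its removal.

**(3) A limit on prioritization.** Any procedure with one priority candidate and floors as small as JACE's needs $\Omega\big(\frac{\beta K}{s\eta}[\log(d/\delta)+\sqrt{\log(1/\delta)\log K}]\big)$ episodes in the worst case. Better certificates or priority rules cannot avoid this cost.

## 2 PROBLEM SETUP

The library contains a baseline $\pi^0$ and candidates $\pi^1,\dots,\pi^K$, with known utilities $u_0,\dots,u_K$. An episode of $\pi^j$ reveals a vector $X\in\{0,1\}^d$ with means $p_{j,1},\dots,p_{j,d}$. The baseline is known to satisfy $p_{0,i}\le\beta_0$ for every hazard $i$. Write $s=\beta-\beta_0$ and $\theta=\beta-\eta$.

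**Assumption 2.1 (Observation model).** Each policy has a fixed outcome law, and its episodes are independent draws from that law. Coordinates within an episode may be dependent. At round $t$, the history determines an allocation $w_t$, and a fresh draw from $w_t$ selects the executed policy. The history includes all earlier selections, outcomes and internal randomness.

For a mixture $w$, put $p_{w,i}=\sum_jw_jp_{j,i}$. For a set $A$, let $p_{A,i}$ refer to the uniform mixture on $A$. A policy or mixture is *safe* if all its risks are at most $\beta$, and *margin-safe* if they are all at most $\theta$.

**Definition 2.2 (Validity).** A run *succeeds* if every allocation is safe, the run stops, and its output is a safe policy whose utility is at least that of the baseline and of every margin-safe candidate. A procedure is *valid* if it succeeds with probability at least $1-\delta$ on every instance.

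The baseline stays deployed until the procedure stops. For $d=1$, this is the completion problem of [1] with a structural baseline. Let $T$ count all episodes. The minimax cost is $T^\star=\sup_u\inf\sup\mathbb E T$, where the infimum is over valid procedures and the inner supremum is over outcome laws.

**Parameter range.** Set $L=\log(1/\delta)$, $\Lambda=\log(Kd/\delta)$ and $R=\log_2(2K)$. Throughout, we assume

$$0\le\beta_0<\beta<\tfrac12,\qquad 0<\delta\le\tfrac1{10},\qquad 0<\eta\le\min\Big\{\frac\beta2,\ \frac{\beta}{\sqrt R\,\log_2(1/\beta)}\Big\}.\tag{1}$$

The PointGoal1 values in [1], namely $K=15$, $\beta=0.15$, $\eta=0.02$ and $\delta=0.05$, lie in this range. The symbols $c$ and $C$ denote positive universal constants that may change between occurrences.

## 3 POOLED FALLBACK SEARCH

Pooled Fallback Search (PFS) has two stages. The first excludes every candidate or finds a mixture $\nu$ with slack at least $\eta/4$. The second tests candidates with $\nu$ as the fallback, so only the first stage depends on $s$.

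### 3.1 Pooled bounds and safe sampling

Let $\gamma=\beta-\eta/2$. Let $\lambda_0$ be the largest integer power of two not exceeding $\eta/(1000\beta)$. Use stakes $\lambda_a=2^a\lambda_0$ for $0\le a\le m$, where $\lambda_m=1/2$. For a pool of size $k$, define $H_k=k+\log(80Kd/\delta)$, $\varepsilon_k(0)=1$ and

$$\varepsilon_k(n)=\min\Big\{1,\ \min_{0\le a\le m}\Big[2\beta\lambda_a+\frac{H_k+\min\{a,m-a\}}{\lambda_an}\Big]\Big\}.$$

PFS maintains a shrinking active set $A$. A *phase* starts by recording $B=A$ and ends once $|A|\le|B|/2$. There are at most $R\le K$ phases, and their initial sizes sum to at most $2K$.

A phase consists of *steps*. Put $q=|A|/|B|>1/2$. With probability $1-q$, a step is void and uses no episode. Otherwise it repeats the allocation

$$(1-\alpha)\pi^0+\alpha\,\mathrm{Unif}(A),\qquad \alpha=\frac{s}{s+2G},\tag{2}$$

until the second component is drawn. The step records that candidate $J$, its outcome $X$, and the gain vector $Y=X-\gamma\mathbf 1$. A void step records no candidate and has $Y=0$.

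The certificate $G$ is computed before the step. After $n$ steps of the current phase, let

$$\hat\mu_i=\frac1n\sum_{v\le n}\mathbf 1\{J_v\in A\}(X_{v,i}-\gamma),\qquad I\in\arg\max_{0\le i\le d}\hat\mu_i,\qquad G=2\big[\hat\mu_I+\varepsilon_{|B|}(n)\big].\tag{3}$$

Here $A$ is the current active set, and all $\hat\mu_i$ are zero when $n=0$. Index $0$ is a dummy hazard whose gain and estimate are always zero. Hence $0<G\le4$.

### 3.2 Exclusion and stopping

Each candidate carries two scores and is removed when either reaches $b=2L/\lambda_0$. The first accumulates its gains on the leading hazard $I$. This pays for the excess risk of the pool through removals.

The second score is used only in *late* phases, those with $|B|\le\Lambda/L$. It accumulates $\langle y,Y\rangle$, where $y$ is the distribution on $\{1,\dots,d\}$ given by

$$y_i\propto\exp\Big(\lambda_0\sum_{\text{earlier late steps }v}Y_{v,i}\Big).\tag{4}$$

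This score ensures that $M=\lceil\Lambda/(\beta\lambda_0^2)\rceil$ late steps suffice in total. Finally, set $\Gamma=C_1(\beta/\eta)(KL+\sqrt R\Lambda)$, where $C_1$ is the universal constant in Lemma A.5.

**Algorithm 1 (PFS).**

*Stage 1.* Start a phase with $A=B=\{1,\dots,K\}$ and zero scores. Repeat:

1. If $A$ is empty, or the certificates of the steps already taken sum to more than $\Gamma$, output the baseline.
2. If $M$ late steps have been taken, set $\nu=\sum_vq_v\mathrm{Unif}(A_v)/\sum_vq_v$ over those steps and go to Stage 2.
3. If $|A|\le|B|/2$, start a new phase. Keep all scores and the weights (4).
4. Compute (3). If $G\le\eta/8$, set $\nu=\mathrm{Unif}(A)$ and go to Stage 2.
5. Take a step. If it records $J$, add $Y_I$ to the first score of $J$. In a late phase, also add $\langle y,Y\rangle$ to its second score. Remove $J$ if either score is at least $b$.

*Stage 2.* For each candidate $j$, run a fresh phase with $A=B=\{j\}$ and no scores, replacing $(\pi^0,s)$ by $(\nu,\eta/4)$ in (2). Before each step, accept $j$ if $G\le\eta/2$, and otherwise reject it if $\hat\mu_I>\varepsilon_1(n)$. Output a policy of largest utility among the baseline and the accepted candidates.

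**Theorem 3.1 (Safety and valid stopping).** *Under Assumption 2.1 and (1), PFS is valid for every utility vector.*

The proof is in Appendix A.3.

## 4 THE COST OF SAFE SEARCH WITH MANY HAZARDS

**Theorem 4.1 (Expected completion cost).** *Under Assumption 2.1 and (1), PFS satisfies, on every instance,*

$$\mathbb ET\le C\bigg[\underbrace{\frac{\beta K\log(Kd/\delta)}{\eta^2}}_{\text{evidence}}+\underbrace{\frac{\beta}{s\eta}\big(KL+\sqrt R\log d\big)}_{\text{waiting}}\bigg].$$

*The expectation includes unsuccessful runs.*

The proof is in Appendix A.3. The square root arises as follows. Each late phase needs a new certificate, and a phase of $n$ steps contributes about $\sqrt{\beta\Lambda n}/s$ waiting episodes. At most $R$ phases share a total of $M$ steps, which gives $\sqrt{\beta\Lambda RM}/s$.

### 4.1 A matching lower bound

Is this repeated certification necessary? We start from the bound of [1, Theorem 4.3; Theorem 4.4 in the arXiv version]. For $d=1$, $\beta<1/2$, $\eta\le\beta/2$, $\delta<1/4$, and utilities $u_0=0$, $u_1=\dots=u_K=1$, every valid procedure has an instance with

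$$\mathbb ET\ge\frac{KL}{128}\Big[\frac\beta{\eta^2}+\frac\beta{s\eta}\Big].\tag{5}$$

Duplicating the hazard extends (5) to all $d$.

**Theorem 4.2 (Safe completion lower bound).** *Under Assumption 2.1 and (1), with these utilities, every valid procedure has an instance with*

$$\mathbb ET\ge c\bigg[\frac{\beta K\log(d/\delta)}{\eta^2}+\frac{\beta}{s\eta}\big(KL+\sqrt R\log d\big)\bigg].\tag{6}$$

The proof is in Appendices A.4 and A.5. The hard library has order $R$ hidden layers of geometrically decreasing size. Each layer needs order $\beta\log d/(R\eta^2)$ observations before it can be recognized. It also has a hazard with excess of order $\eta\sqrt R$, which caps its sampling rate. Sampling all layers equally would dilute those hazards, but the unrecognized candidates come mostly from the next few layers. A common hazard prevents recognized layers from serving as a fallback.

**Corollary 4.3 (Minimax cost).** *Under Assumption 2.1 and (1), if $K\le d/\delta$ or $s\le\eta/R$, then $T^\star$ equals the bracket in (6) up to universal constants.*

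*Proof.* The two brackets differ by $\beta K\log K/\eta^2$. The first condition bounds this by the evidence term in (6), and the second bounds it by the waiting term. □

## 5 COMPARISONS

### 5.1 Prioritizing one candidate

Call a procedure *single-priority* if, in every round, the candidates other than a heaviest one have total weight at most $2s$. JACE's floors total at most $s/(1-\beta_0)\le2s$. The class therefore contains JACE with any certificates, priority rule and stopping rule.

**Theorem 5.1 (Cost of a single priority).** *In the setting of Theorem 4.2, every valid single-priority procedure has an instance with*

$$\mathbb ET\ge c\,\frac{\beta K}{s\eta}\Big[\log\frac d\delta+\sqrt{L\log K}\Big].$$

The proof is in Appendices A.4 and A.6. For $d=1$ and $s\le\eta/R$, these procedures exceed the minimax cost by a factor of at least $c\sqrt{\log K/L}$. Part of the logarithmic gap in [1] is thus inherent in its allocation rule. For $\log d\ge KL$ and $s\le\eta/K$, the factor is at least $cK/\sqrt R$.

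### 5.2 Running-average safety

Suppose collection need only satisfy $\sum_{t\le n}p_{w_t,i}\le n\beta$ for every $n\le T$ and every $i$, with the same output requirement.

**Proposition 5.2 (Averaging removes the square root).** *Under Assumption 2.1 and (1), some procedure meets this weaker requirement with probability at least $1-\delta$ on every instance and has*

$$\mathbb ET\le C\Big[\frac{\beta K\Lambda}{\eta^2}+\frac\beta{s\eta}(KL+\log d)\Big].$$

The proof is in Appendix A.7. For $\log d\ge KL$ and $s\le\eta/K$, per-episode safety is therefore more expensive by a factor of at least $c\sqrt R$. No argument that uses safety only through time-averaged risk can prove (6).

## 6 RELATED WORK

**Safe data collection.** The closest work is [1], from which we take the completion objective, the split into evidence and waiting, and the geometric stakes. Its multiscale procedure also certifies group averages, for one hazard and a search objective. Mixing with a safe action appears in [2, 3], and [4] studies regret under several per-round constraints. SafeBAI [5] controls doses, while [6] bounds the information available before an unsafe commitment. Banking slack in advance, as in Proposition 5.2, comes from conservative bandits [7].

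**Identification with several constraints.** Feasible-arm identification [8], feasibility testing [9] and pure exploration with unknown linear constraints [10] use vector feedback. Their constraints apply to the answer and leave sampling unrestricted, so they have no waiting term.

**Sequential evidence and games.** Our scores are one-sided sequential tests, and our widths use standard supermartingale bounds [11]. Evidence is pooled over subsets of arms in [12]. Extracting a feasible mixture from exponential weights follows [13], and sampling-based game solvers appear in [14]. Lemma A.6 is a standard second-moment calculation; see [15]. The new elements are the safe implementation with its waiting analysis, and the lower-bound constructions.

## 7 CONCLUSION

With several hazards, safety-induced waiting is no longer proportional to evidence. Pooling reduces the coefficient of $\log d$ in the waiting term from $K$ to $\sqrt{\log 2K}$, and in the range (1) no valid procedure reduces it further.

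**Limitations and open questions.** The results are worst-case, the constants are large, and we report no experiments. The term $\sqrt R\log d$ dominates the waiting bound only when $\log d$ exceeds $KL/\sqrt R$, as can happen for combinatorial families of hazards. Its lower bound uses dependent hazards. We do not treat margins outside (1). When neither condition of Corollary 4.3 holds, our evidence terms differ by $\beta K\log K/\eta^2$.

## REFERENCES

[1] X. Qiao, Y. Lin, X. Wang, T. Yao. Safe policy selection: When to stop and what it costs. arXiv:2612.32073, 2026.

[2] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, H. Jiang. Stochastic bandits with linear constraints. *AISTATS*, 2021.

[3] A. Moradipari, C. Thrampoulidis, M. Alizadeh. Stage-wise conservative linear bandits. *NeurIPS*, 2020.

[4] G. Genalti et al. Data-dependent regret bounds for constrained MABs. arXiv:2505.20010, 2025.

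[5] Z. Wang, A. Wagenmaker, K. Jamieson. Best arm identification with safety constraints. *AISTATS*, 2022.

[6] V. Saligrama. When can safe controllers adapt? Information before commitment. arXiv:2607.16895, 2026.

[7] Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. *ICML*, 2016.

[8] J. Katz-Samuels, C. Scott. Feasible arm identification. *ICML*, 2018.

[9] A. Gangrade, A. Gopalan, V. Saligrama, C. Scott. Testing the feasibility of linear programs with bandit feedback. arXiv:2406.15648, 2024.

[10] U. Das, A. Azize, D. Basu. Safely optimal: Pure exploration in bandits with unknown linear constraints. arXiv:2612.41198.

[11] S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 2021.

[12] E. Kaufmann, W. Koolen, A. Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. *NeurIPS*, 2018.

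[13] Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

[14] K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 2012.

[15] L. Addario-Berry, N. Broutin, L. Devroye, G. Lugosi. On combinatorial testing problems. *Annals of Statistics*, 2010.

## A PROOFS OF THE MAIN RESULTS

We establish the certificates and scores first, then the guarantees for PFS, and then the lower bounds. We repeatedly use $\eta/2000<\beta\lambda_0\le\eta/1000$ and $e^{-2L}\le\delta/10$.

### A.1 Coverage and widths

Every $Y\in[-\beta,1]$ satisfies $Y^2\le Y+2\beta$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$e^{\lambda Y}\le1+\lambda Y+\lambda^2(Y+2\beta)\qquad(|\lambda|\le1).\tag{7}$$

Let $Y_v\in[-\beta,1]$ be adapted, with conditional means $\mu_v$. Fix $\lambda\in(0,1]$, $x>0$ and a sign. By (7) and Ville's inequality, with probability at least $1-e^{-x}$,

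$$\pm\sum_{v\le n}(Y_v-\mu_v)\le\lambda\sum_{v\le n}(\mu_v+2\beta)+\frac x\lambda\qquad\text{for all }n.\tag{8}$$

Within a phase, write $\mu_i=q(p_{A,i}-\gamma)$ for $i\ge1$ and $\mu_0=0$. These are the conditional means of the next gain.

**Lemma A.1 (Coverage).** *With probability at least $1-\delta/5$, every computation of (3) in either stage satisfies, with $\varepsilon=\varepsilon_{|B|}(n)$ and for all $i$,*

$$|\hat\mu_i-\mu_i|\le\tfrac12(\mu_i)_++\varepsilon,\qquad \mu_i\le G,\qquad G\le3\mu_I+5\varepsilon.\tag{9}$$

*Proof.* Condition on the start of a phase with $|B|=k$. For the analysis, complete each void step with a uniform member of $B\setminus A$ and an unobserved outcome. The pairs $(J_v,X_v)$ are then i.i.d., with $J_v$ uniform on $B$. Extend this sequence beyond the end of the phase. Because $A$ only shrinks, the added pairs do not affect (3).

Apply (8) to $\mathbf 1\{J_v\in S\}(X_{v,i}-\gamma)$ for every $S\subseteq B$, hazard, sign and stake, with $x=H_k+\min\{a,m-a\}$. The total failure probability is at most $2^k\cdot 8d\,e^{-H_k}\le\delta/(10K)$. The two stages contain at most $2K$ phases. Taking $S=A$ and using $\lambda_a\le1/2$ gives the first inequality, which is automatic when $\varepsilon=1$.

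If $\mu_i>0$, the first inequality gives $\mu_i\le2(\hat\mu_i+\varepsilon)\le G$. Otherwise $\mu_i\le G$ is trivial.

For the last claim, it suffices to show $\hat\mu_I\le\frac32(\mu_I+\varepsilon)$. This is immediate if $\mu_I\ge0$. If $\mu_I<0$, it follows from $0\le\hat\mu_I\le\mu_I+\varepsilon$. □

**Lemma A.2 (Accumulated width).** *For all integers $n\ge0$ and $0\le a\le m$,*

$$\sum_{0\le v<n}\varepsilon_k(v)\le3\beta\lambda_an+C\,\frac{H_k+a}{\lambda_a}+CH_k\log_2\frac1\beta.$$

*Moreover, $\varepsilon_k(v)\le3\beta\lambda_0$ whenever $v\ge H_k/(\beta\lambda_0^2)$.*

*Proof.* Put $x_h=H_k+\min\{h,m-h\}$ and $n_h=x_h/(\beta\lambda_h^2)$. The numbers $n_h$ decrease in $h$, and $v\ge n_h$ implies $\varepsilon_k(v)\le3\beta\lambda_h$. This proves the last statement and bounds the terms with $v\ge n_a$.

For $a\le h<m$, the terms with $n_{h+1}\le v<n_h$ sum to at most $6x_h/\lambda_h$. Summing over $h$ gives at most $12(H_k+a+1)/\lambda_a$.

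For $1\le v<n_m=4H_k/\beta$, the largest stake gives $\varepsilon_k(v)\le\min\{1,6H_k/v\}$. These terms and the term $v=0$ sum to at most $CH_k\log_2(1/\beta)$. □

### A.2 Scores and accumulated certificates

A score increases by at most one per step and is frozen on removal. Hence it never exceeds $b+1\le2b$.

**Lemma A.3 (Retention).** *A fixed margin-safe candidate is removed with probability at most $\delta/5$.*

*Proof.* Condition on the past and on a step recording this candidate. Both $I$ and $y$ were chosen beforehand. Each score increment is therefore either identically zero, or lies in $[-\beta,1]$ with mean at most $-\eta/2$. Since $2\beta\lambda_0\le\eta/2$, (7) shows that $\exp(\lambda_0\cdot\text{score})$ is a supermartingale. Each score reaches $b$ with probability at most $e^{-2L}\le\delta/10$. □

**Lemma A.4 (Average risk).** *Suppose the weights (4) and the second scores start when at most $k$ candidates are active. Number the steps from that time, and let $\mu_{v,i}$ be the conditional mean of $Y_{v,i}$. With probability at least $1-\delta/10$, for all $n$ and $i$,*

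$$\sum_{v\le n}\mu_{v,i}\le\frac{16kL+6\Lambda}{\lambda_0}+8\beta\lambda_0n.$$

*Proof.* By (7), step $v$ increases the logarithm of the normalizer in (4) by at most $\lambda_0(1+\lambda_0)\langle y_v,Y_v\rangle+2\beta\lambda_0^2$. The sum $\sum_{v\le n}\langle y_v,Y_v\rangle$ is the total of the second scores, so it is at most $2kb=4kL/\lambda_0$. The initial normalizer is $d$, and hence

$$\sum_{v\le n}Y_{v,i}\le\frac{8kL+\Lambda}{\lambda_0}+2\beta\lambda_0n.$$

Apply (8) to each hazard with the negative sign, $\lambda=\lambda_0$ and $x=2\Lambda$. The total failure probability is at most $de^{-2\Lambda}\le\delta/10$. Rearranging and using $1-\lambda_0\ge1/2$ proves the claim. □

**Lemma A.5 (Certificate budget).** *For a sufficiently large universal $C_1$, the following holds on the event of Lemma A.1, outside a further event of probability at most $\delta/10$. The certificates of the steps taken in Stage 1 sum to at most $\Gamma$.*

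*Proof.* Consider the first $n$ steps of Stage 1, across all phases. The sum $\sum_{v\le n}Y_{v,I_v}$ is the total of the first scores, so it is at most $2Kb$. By (8) with $\lambda=\lambda_0$ and $x=2L$, except with probability $\delta/10$,

$$\sum_{v\le n}\mu_{v,I_v}\le6Kb+4\beta\lambda_0n\qquad\text{for all }n.\tag{10}$$

A phase of size $k$ that is not late has $H_k\le CkL$. Apply Lemma A.2 with $a=0$ and use $\log_2(1/\beta)\le\beta/\eta$. Since the phase sizes sum to at most $2K$, the widths in these phases sum to at most $3\beta\lambda_0n+C\beta KL/\eta$.

A late phase has $H_k\le C\Lambda$. Take $a=\lceil\frac12\log_2R\rceil$, so that $\sqrt R\lambda_0\le\lambda_a\le2\sqrt R\lambda_0<1/2$ by (1). There are at most $R$ late phases and $M$ late steps. By Lemma A.2 and (1), their widths sum to at most

$$6\beta\sqrt R\lambda_0M+CR\Big[\frac{\Lambda}{\sqrt R\lambda_0}+\Lambda\log_2\frac1\beta\Big]\le C\,\frac\beta\eta\sqrt R\,\Lambda.$$

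Combining these bounds with (9) and (10) gives

$$\sum_{v\le n}G_v\le27\beta\lambda_0n+C\,\frac\beta\eta\big(KL+\sqrt R\Lambda\big).$$

Every step taken has $G_v>\eta/8$, while $27\beta\lambda_0\le\eta/16$. The first term on the right is thus at most half the left side, and can be absorbed. □

### A.3 Proofs of Theorems 3.1 and 4.1

*Proof of Theorem 3.1.* Fix one margin-safe candidate, if any exists. Intersect the events of Lemmas A.1, A.3, A.4 and A.5. The total failure probability is at most $3\delta/5$.

**Stage 1.** By (9) and $q>1/2$, we have $p_{A,i}\le\gamma+2G$. Allocation (2) therefore has risk at most $(1-\alpha)(\beta-s)+\alpha(\beta+2G)=\beta$ on every hazard.

The budget exit does not occur, by Lemma A.5. If $A$ becomes empty, no margin-safe candidate exists, so the baseline is a correct output. An exit at line 4 gives $p_{\nu,i}\le\gamma+\eta/4$. At line 2, Lemma A.4 with $kL\le\Lambda$ gives

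$$p_{\nu,i}-\gamma=\frac{\sum_v\mu_{v,i}}{\sum_vq_v}\le\frac{30\beta\lambda_0M}{M/2}\le\frac\eta4.$$

In both cases $p_{\nu,i}\le\beta-\eta/4$ for every $i$.

**Stage 2.** The same allocation calculation proves safety. A candidate that is not rejected has $G\le4\varepsilon_1(n)$. By Lemma A.2, each test therefore ends within $\lceil H_1/(\beta\lambda_0^2)\rceil$ steps on every path. An accepted candidate has all risks at most $\gamma+G\le\beta$. A margin-safe candidate has $\mu_i\le0$ for all $i$, so (9) prevents its rejection. The output is correct. □

*Proof of Theorem 4.1.* Given the past, a Stage 1 step uses at most $1+2G/s\le G(8/\eta+2/s)$ episodes in expectation. On every path, line 1 keeps the sum of the certificates at most $\Gamma+4$. Stage 1 thus costs at most $(\Gamma+4)(8/\eta+2/s)$ in expectation.

A Stage 2 step is taken only when $\eta/2<G\le4\varepsilon_1(n)$. Its expected length is $1+8G/\eta\le40\varepsilon_1(n)/\eta$. Lemma A.2 with $a=0$ bounds the cost of each test by $C\beta\Lambda/\eta^2$.

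Add the two stages, and use $\Gamma\le C\beta K\Lambda/\eta$ and $\sqrt R\Lambda\le\sqrt R\log d+CKL$. □

### A.4 Private hazards

In all lower-bound instances, the baseline has risk exactly $\beta_0$ on every hazard. We draw an instance from a prior and bound the average cost, which implies the same bound for some fixed instance.

It suffices to use at most $d$ hazards and at most $K$ candidates. Hazards can be duplicated. A valid procedure for $K$ candidates also gives one for fewer: simulate the surplus candidates with all-ones outcomes and execute the baseline in their place.

**Lemma A.6 (A hidden coordinate).** *Let $P_0$ be the law of $N$ independent arrays, each of $D$ independent $\mathrm{Bernoulli}(\theta)$ bits. Under $P_1$, one uniformly chosen coordinate has mean $\theta+\Delta\le1$ in all arrays. If $N\Delta^2\le(\beta/8)\log D$, then $\mathrm{TV}(P_0,P_1)\le\frac12D^{-1/4}$.*

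*Proof.* Under $P_0$, the likelihood ratios for distinct coordinates are independent with mean one. Since $\theta(1-\theta)\ge\beta/4$,

$$\chi^2(P_1\|P_0)=\frac1D\Big[\Big(1+\frac{\Delta^2}{\theta(1-\theta)}\Big)^N-1\Big]\le D^{-1/2}.$$

Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. □

**Lemma A.7 (Private hazards).** *Every valid procedure has an instance with $\mathbb ET\ge\beta K\log d/(128\eta^2)$. Every valid single-priority procedure has one with $\mathbb ET\ge\beta K\log d/(256s\eta)$.*

*Proof.* Give each candidate independent coordinates of mean $\theta$, except for one coordinate of mean $\beta+\eta$. Choose that coordinate uniformly and independently for each candidate. Only the baseline is a correct output.

Put $N=\lfloor\beta\log d/(32\eta^2)\rfloor$. Let $F_j$ be the event that the baseline is output after at most $N$ executions of $j$. If all means of $j$ are changed to $\theta$, then $F_j$ has probability at most $\delta$. The event depends on the outcomes of $j$ only through the first $N$. Lemma A.6 therefore gives $\mathbb P(F_j)\le\delta+1/2$ under the original prior.

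With probability at least $1/4$, the run thus succeeds and executes $j$ more than $N$ times. Successful runs contribute at least $K(N+1)/4$ candidate executions in expectation. This proves the first claim.

For a single-priority procedure, let $h$ be a heaviest candidate. On its exceptional hazard, the allocation has risk at least $\beta-s+\eta w_h-2s\eta$. A safe round therefore has total candidate weight at most $s/\eta+4s\le2s/\eta$. Such rounds produce at most $(2s/\eta)\mathbb ET$ candidate executions in expectation, which proves the second claim. □

### A.5 Proof of Theorem 4.2

By (5) and Lemma A.7, only the term $\beta\sqrt R\log d/(s\eta)$ remains. If $R<40$, it follows from Lemma A.7 with one candidate, where every procedure is single-priority. If $\log d<\sqrt K$, then $\sqrt R\log d\le K$ and (5) suffices.

Assume neither case holds, and set

$$r=\lfloor R/4\rfloor\ge10,\quad K_0=2^{r+3},\quad D=\lfloor d^{1/(2r)}\rfloor,\quad g=2\eta\sqrt r,\quad N=\Big\lfloor\frac{\beta\log D}{32\eta^2}\Big\rfloor.$$

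We have $K\ge2^{4r-1}$ and $\log d\ge2^{2r-1}$. Together with (1), these give

$$K_0\le K,\quad D^r(1+r^{K_0})\le d,\quad rD^{-1/4}\le10^{-3},\quad 4\eta\le g\le\beta,\quad N\ge\frac{\beta\log d}{256\,r\eta^2}.\tag{11}$$

**The library.** Use $K_0$ candidates. Assign them independent layers $\sigma(j)$, with $\mathbb P(\sigma(j)=\ell)=2^{-\ell}$ for $\ell\le r$ and $\mathbb P(\sigma(j)=r+1)=2^{-r}$. For each $\ell\le r$, independently choose uniform positions $x_\ell\in\{1,\dots,D\}$ and $z_\ell\in\{1,\dots,D^r\}$.

A candidate episode generates independent bits $\xi_1,\dots,\xi_D$ and $\zeta_1,\dots,\zeta_{D^r}$. All have mean $\theta$, except that in layer $\ell\le r$,

$$\mathbb E\xi_{x_\ell}=\theta+2\eta,\qquad\mathbb E\zeta_{z_\ell}=\theta+g.$$

There are two kinds of hazards:

- Each $z\le D^r$ is a hazard with outcome $\zeta_z$.
- Each map $f:\{1,\dots,K_0\}\to\{1,\dots,D\}$ with at most $r$ values is a hazard whose outcome under candidate $j$ is $\xi_{f(j)}$.

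By (11), there are at most $d$ hazards. Layer $r+1$ is margin-safe and all other layers are unsafe. Layer $r+1$ is empty with probability at most $e^{-8}$.

**Exposure limits.** For an allocation, let $W_\ell$ be its weight on layer $\ell$, and let $W=\sum_{\ell\le r+1}W_\ell$. One hazard $f$ satisfies $f(j)=x_{\sigma(j)}$ for every unsafe candidate. Safety on this hazard and on $z_\ell$ implies, respectively,

$$\eta W-2\eta W_{r+1}\le s,\qquad gW_\ell-\eta W\le s.$$

Adding these inequalities, every safe allocation satisfies

$$gW_\ell-2\eta W_{r+1}\le2s\qquad(\ell\le r).\tag{12}$$

Let $P$ be the law under this prior. We may assume that $T_0=20\,\mathbb E_PT$ is finite. Let $\mathcal S$ be the event that (12) holds in every round, $T\le T_0$, and the output is in layer $r+1$. Validity and Markov's inequality give $P(\mathcal S^c)\le\delta+e^{-8}+1/20$.

**An uninformative prefix.** Realize $P$ with one stream of arrays $(\xi,\zeta)$ per layer. Executing any member reads the next array of its layer. With the positions integrated out, these streams are independent of each other and of $\sigma$. The event $\mathcal S$ is determined by $\sigma$, the streams, the baseline outcomes and the procedure's randomness.

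Define $Q$ by changing each stream $\ell\le r$. Its first $N$ arrays now consist of independent bits of mean $\theta$. The rest follow their conditional law under $P$ given that prefix. Lemma A.6 applies to both blocks of bits, because

$$N(2\eta)^2\le\frac\beta8\log D,\qquad Ng^2\le\frac\beta8\log D^r.$$

Hence $\mathrm{TV}(P,Q)\le rD^{-1/4}$, and $Q(\mathcal S^c)\le1/4$.

**Disclosing layers.** Under $Q$, consider an observer who sees the procedure's history and every array read. The observer keeps a counter $k$, initially zero. Let $U_k=\{j:\sigma(j)>k\}$. Whenever $k<r$ and the members of $U_k$ have been executed $N$ times in total, the observer is told the members of layer $k+1$, and $k$ increases by one. This check is repeated before the procedure's next decision.

While $k<r$, every array read from an undisclosed layer lies within that layer's first $N$ arrays. Its law does not depend on the layer. The law of an array read from a disclosed layer depends only on known memberships and earlier arrays. Disclosure times are also determined by the observer's information.

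The likelihood of the observer's history is therefore the same for all $\sigma$ consistent with the disclosures. In particular:

> (∗) Given the observer's information while $k<r$, the members of $U_k$ belong to layer $k+1$ independently, each with probability $1/2$.

Halt the observation when $k$ reaches $r$. Halt it *early* if, while $k<r$, the procedure does one of the following:

- It produces an output.
- It requests an episode beyond $T_0$.
- It proposes an allocation with weight greater than $8s/g$ on $U_k$. In this case we halt before the draw.

After an early halt, $\mathcal S$ fails with conditional probability at least $1/2$. For an output this follows from (∗), and for a request beyond $T_0$ it is certain. In the third case, (∗) and symmetry show that, with probability at least $1/2$, layer $k+1$ receives at least half the weight on $U_k$. Then $W_{r+1}\le W_{k+1}$ and $W_{k+1}>4s/g$, so

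$$gW_{k+1}-2\eta W_{r+1}\ge\frac g2W_{k+1}>2s,$$

contrary to (12). An early halt thus has probability at most $2Q(\mathcal S^c)\le1/2$. With probability at least $1/2$, all $r$ disclosures occur.

**Counting observations.** Let $F$ count the executions, before the halt, of candidates that were undisclosed when executed. The halting rules give $\mathbb E_QF\le8sT_0/g$.

Just before layer $k+1$ is disclosed, the members of $U_k$ have exactly $N$ executions. By (∗), the disclosed layer accounts for $N/2$ of them in conditional expectation. These executions are counted in $F$, and they are distinct for distinct layers. Hence $\mathbb E_QF\ge rN/4$. By (11),

$$\mathbb E_PT=\frac{T_0}{20}\ge\frac{rNg}{640\,s}\ge c\,\frac{\beta\sqrt R\log d}{s\eta}.\qquad\square$$

### A.6 Proof of Theorem 5.1

Bound (5) and Lemma A.7 give the term $\log(d/\delta)$. If $\log K\le5L$, then (5) also gives the other term. Assume $\log K>5L$, so that $K>10^5$, and use one hazard. Set

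$$p=\beta+\eta,\qquad g=\frac\eta4\sqrt{\frac{\log K}{L}}\le\frac\beta4,\qquad N=\Big\lfloor\frac{\beta L}{64\eta^2}\Big\rfloor.$$

Independently and with equal probabilities, make each candidate *ordinary*, with risk $p$, or a *decoy*, with risk $p+g\le7/8$. Giving a decoy weight greater than $s/g$ is unsafe. Since $s/g>2s$, at most one candidate exceeds this weight in any round.

Let $P_j^x$ be the law with the risk of $j$ fixed at $x$ and the other risks drawn from the prior. If an event $E$ depends on the outcomes of $j$ only through the first $N$, Cauchy–Schwarz gives

$$P_j^p(E)^2\le P_j^x(E)\exp\Big(\frac{N(p-x)^2}{x(1-x)}\Big).\tag{13}$$

The exponent is at most $L/4$ for $x=\theta$, and at most $\frac12\log K$ for $x=p+g$.

Let $F_j$ be the event that the baseline is output after at most $N$ executions of $j$. Validity gives $P_j^\theta(F_j)\le\delta$, so (13) yields $P_j^p(F_j)\le\delta^{3/8}<0.43$.

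Let $E_j$ be the event that $j$ receives weight greater than $s/g$ in some round and that, at the first such round:

- $j$ has been executed at most $N$ times, and
- no other decoy has previously received weight greater than $s/g$.

The events $E_j\cap\{j\text{ is a decoy}\}$ are disjoint and each implies failure. Thus $\sum_jP_j^{p+g}(E_j)\le2\delta$. By (13) and Cauchy–Schwarz over $j$,

$$\sum_jP_j^p(E_j)\le K^{1/4}\sqrt{2\delta K}\le K^{3/4}.$$

Call $j$ *slow* if it is ordinary, the run succeeds, and neither $E_j$ nor $F_j$ occurs. The expected number of slow candidates is at least $\frac12(0.47K-K^{3/4})\ge K/5$. Each is executed at least $N+1$ times in rounds where its weight is at most $s/g$.

In any round, the candidates of weight at most $s/g$ have total weight at most $s/g+2s\le2s/g$. Hence

$$\mathbb ET\ge\frac{K(N+1)g}{10\,s}\ge c\,\frac{\beta K\sqrt{L\log K}}{s\eta}.\qquad\square$$

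### A.7 Proof of Proposition 5.2

Put $Z=(16KL+6\Lambda)/\lambda_0$. First execute the baseline $\lceil Z/s\rceil$ times. This accumulates slack at least $Z$ on every hazard.

Next, for at most $\lceil Z/(\beta\lambda_0)\rceil$ episodes, draw uniformly from the active set. Treat every episode as a late step, and remove candidates using only the second score. Lemmas A.3 and A.4 apply unchanged, with $k=K$ and $\mu_{v,i}=p_{A_v,i}-\gamma$. On their events, for all $n$ and $i$,

$$\sum_{v\le n}(p_{A_v,i}-\beta)\le Z+(8\beta\lambda_0-\eta/2)n\le Z.$$

The running-average limit therefore holds.

If the active set empties, output the baseline, which is correct by Lemma A.3. Otherwise, the average allocation $\nu$ over these episodes has every risk at most $\gamma+9\beta\lambda_0\le\beta-\eta/4$. Finish with Stage 2 of PFS. The total failure probability is at most $\delta/2$, and the expected cost is at most

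$$\frac Zs+\frac{Z}{\beta\lambda_0}+2+\frac{C\beta K\Lambda}{\eta^2}.$$

Since $Z\le C(\beta/\eta)(KL+\log d)$, the claim follows. □
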